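\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dH}{d_{\mathcal H}}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Short Proofs of the Blaschke and Separation Theorems\\
for Orthogonally Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the Blaschke-type theorem and the staircase
separation theorem of An and Le for orthogonally convex sets in the plane.
Both proofs find two perpendicular rays that miss a connected set. For the
first theorem this set is one term of the sequence, and for the second it is
a Minkowski difference. The representation of closed, path-connected,
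orthogonally convex sets by staircase-halfplanes follows at once.
\end{abstract}

\section{Introduction}

Selection and separation are two of the basic tools of convex geometry. Both
have counterparts for orthogonally convex (ortho-convex) sets, that is,
planar sets whose horizontal and vertical sections are intervals. These sets
occur in computational geometry~\cite{Ottmann} and, under the name
$hv$-convex sets, in geometric tomography~\cite{VinczeNagy}.

An and Le~\cite[Section~3]{AnLe} proved that a uniformly bounded infinite
family of nonempty compact, path-connected, ortho-convex sets contains a
sequence converging to a compact ortho-convex set. The existence of a
convergent sequence is classical, so the task is to show that the limit is
ortho-convex. Their proof takes five lemmas and a corollary, dealing with the
monotonicity, existence, length and convergence of ortho-convex paths.
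Vincze and Nagy~\cite[Lemma~3 and Corollary~1]{VinczeNagy} had earlier
obtained the result for connected sets. They first show, by semicontinuity of
the upper and lower boundary functions, that outer parallel bodies are
ortho-convex. They then follow an arc in such a body around a disc centred at
a point missing from the limit.

Separation properties of ortho-convex sets were studied by Rawlins and
Wood~\cite{RawlinsWood}, Fink and Wood~\cite{FinkWood} and
Dulliev~\cite{Dulliev}. As reported in~\cite{AnLe}, Dulliev separates two sets
by a monotone curve. An and Le~\cite[Section~4]{AnLe} obtain strict separation
by a staircase line with finitely many steps. They treat a point and a closed
set first, and then two compact sets, each time with a grid and a case
analysis over eight regions of the plane.

In this paper, the ortho-convexity of the limit is proved directly from the
definitions (Theorem~\ref{thm:blaschke}). We begin as Vincze and Nagy do, with
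a missing point and one set close to the limit, but then two rays already
disconnect that set. No paths, lengths or parallel bodies are needed. The same
device, applied to a Minkowski difference, gives both separation results
of~\cite{AnLe} together, without the grid or the case analysis
(Theorem~\ref{thm:separation}). Their representation theorem is a consequence
(Theorem~\ref{thm:representation}).

The ingredients have precedents. Empty quadrants are a standard tool for
orthogonal hulls~\cite{Ottmann}, and two perpendicular rays are used to
disconnect a set in~\cite[proof of Theorem~4.3]{He}. Passing to a Minkowski
difference is the usual way to separate convex sets. The idea behind
Lemma~\ref{lem:difference}, that two disjoint figures with connected vertical
sections cannot exchange their vertical order, is familiar from work on
separating figures by translations~\cite{GuibasYao,Toussaint}.

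\section{Preliminary}

We write $a=(a_x,a_y)$ for a point of $\R^2$ and $\|a\|$ for its Euclidean
norm. For nonempty sets $A,B$, put
\[
A\pm B=\{a\pm b: a\in A,\ b\in B\},\qquad
d(A,B)=\inf\{\|a-b\|: a\in A,\ b\in B\},
\]
and $d(p,A)=d(\{p\},A)$. Convergence of nonempty compact sets refers to the
Hausdorff distance
\[
\dH(A,B)=\max\Bigl\{\max_{a\in A}d(a,B),\ \max_{b\in B}d(b,A)\Bigr\}.
\]
Intervals may be empty or single points, and rays contain their endpoints. A
\emph{quadrant} is the closed convex region bounded by a horizontal ray and a
vertical ray with a common endpoint, called its vertex.

\begin{definition}
A set is \emph{ortho-convex} if every line parallel to a coordinate axis meets
it in an interval.
\end{definition}

\begin{definition}[cf.~\cite{AnLe}]
A \emph{staircase line} is a polygonal line with finitely many edges,
unbounded at both ends, whose edges are alternately horizontal and vertical,
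and whose parallel edges are all traversed in the same direction. The closures
of its two sides are \emph{staircase-halfplanes}. The line \emph{strictly
separates} two sets if it misses both and they lie on opposite sides of it.
\end{definition}

Two immediate facts will be used in both main proofs.
\begin{itemize}
\item[(R)] If $S$ is ortho-convex and $p\notin S$, then some horizontal ray
from $p$ and some vertical ray from $p$ miss $S$. Indeed, an interval meeting
two opposite rays from $p$ contains $p$.
\item[(C)] A connected set that misses the boundary of a quadrant $Q$ lies in
$\inter Q$ or in $\R^2\setminus Q$, since these two sets are open and
disjoint.
\end{itemize}

Like~\cite{AnLe} and~\cite{VinczeNagy}, we also use the classical selection
principle for arbitrary compact sets~\cite[Theorem~1.8.4]{Schneider}. It does
not involve ortho-convexity, and we recall a standard proof only for
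completeness.

\begin{lemma}\label{lem:selection}
Every uniformly bounded sequence $(S_n)$ of nonempty compact sets in $\R^2$
has a subsequence converging to a nonempty compact set.
\end{lemma}

\begin{proof}
Let $X$ be a closed disc containing all $S_n$. The functions
$f_n=d(\cdot,S_n)$ are $1$-Lipschitz and uniformly bounded on $X$. By the
Arzel\`a--Ascoli theorem we may assume that
$\varepsilon_n=\max_X|f_n-f|\to0$ for some continuous $f$ on $X$. The set
$S=f^{-1}(0)$ is compact. Given $p\in X$, let $q_n\in S_n$ be nearest to $p$.
Any cluster point $q$ of $(q_n)$ satisfies $f(q)=0$ and $\|p-q\|=f(p)$, so
$S\ne\emptyset$ and $d(p,S)\le f(p)$. Since $f\le\varepsilon_n$ on $S_n$ and
$f_n\le\varepsilon_n$ on $S$, we get $\dH(S_n,S)\le\varepsilon_n$.
\end{proof}

\section{Blaschke-Type Theorem for Connected Ortho-Convex Sets}

The following is the theorem of~\cite[Section~3]{AnLe}, with
path-connectedness relaxed to connectedness as in~\cite{VinczeNagy}.

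\begin{theorem}[Blaschke-type theorem]\label{thm:blaschke}
Every uniformly bounded infinite family of nonempty compact, connected,
ortho-convex sets in $\R^2$ contains a sequence of distinct members converging
to a nonempty compact ortho-convex set.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:selection}, some sequence $(S_n)$ of distinct members
converges to a nonempty compact set $S$. Suppose that $S$ is not ortho-convex.
After a translation, and an exchange of the coordinates if necessary,
$0\notin S$ while $S$ contains points $a,b$ of the $x$-axis with $a_x<0<b_x$.

Put $r=d(0,S)/2>0$ and fix $n$ with $\dH(S_n,S)<r$. Then $S_n$ misses the
segment $\{0\}\times[-r,r]$. It also contains points $a',b'$ at distance less
than $r$ from $a,b$ respectively, so that
\begin{equation}\label{eq:points}
a'_x<0<b'_x,\qquad |a'_y|<r,\qquad |b'_y|<r.
\end{equation}
As $S_n$ meets the $y$-axis in an interval, we may assume, reflecting in the
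$x$-axis if necessary, that it misses the whole upward ray from $p=(0,-r)$. By
(R), it also misses a horizontal ray from $p$. By~\eqref{eq:points}, the
quadrant bounded by these two rays contains exactly one of $a'$ and $b'$. This
contradicts~(C).
\end{proof}

The limit $S$ is connected as well. Otherwise it would be the union of two
nonempty compact sets at distance $2\delta>0$, and their open
$\delta$-neighbourhoods would disconnect $S_n$ once $\dH(S_n,S)<\delta$.

\section{Separation of Path-Connected Ortho-Convex Sets by Staircase Lines}

The next lemma lets us separate a single set from the origin, just as one does
for convex sets.

\begin{lemma}\label{lem:difference}
If $A,B\subset\R^2$ are path-connected and ortho-convex, then so is $B-A$.
\end{lemma}

\begin{proof}
The set $B-A$ is a continuous image of $A\times B$, hence path-connected. By
symmetry, it suffices to show that it contains every point $p$ of a vertical
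segment with upper end $b-a$ and lower end $b'-a'$, where $a,a'\in A$ and
$b,b'\in B$. Translating $B$, we may assume that $p=0$. Then
\[
b_x=a_x,\quad b_y\ge a_y,\qquad b'_x=a'_x,\quad b'_y\le a'_y .
\]
Let $\alpha\subset A$ and $\beta\subset B$ be the images of paths from $a$ to
$a'$ and from $b$ to $b'$. Let $J$ be the closed interval with endpoints $a_x$
and $a'_x$, and put
\[
J^{\pm}=\{u_x:\ (u,v)\in\alpha\times\beta,\ \ u_x=v_x\in J,\ \
\pm(v_y-u_y)\ge0\}.
\]
These two sets are compact, being projections of closed subsets of
$\alpha\times\beta$. They cover $J$, because both paths meet the line $x=t$
for every $t\in J$. Moreover, $a_x\in J^+$ and $a'_x\in J^-$. Since $J$ is
connected, there is a point $t\in J^+\cap J^-$.

The sections $A_t=\{y:(t,y)\in A\}$ and $B_t=\{y:(t,y)\in B\}$ are intervals,
so $B_t-A_t$ is an interval. By the choice of $t$ it contains a nonnegative
number and a nonpositive number, and therefore it contains $0$. Hence
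$0\in B-A$.
\end{proof}

\begin{theorem}\label{thm:separation}
Let $A,B\subset\R^2$ be nonempty, disjoint, path-connected and ortho-convex.
If $A$ is compact and $B$ is closed, then some staircase line strictly
separates them.
\end{theorem}

\begin{proof}
Let $U$ be the open disc with centre $0$ and radius $d(A,B)>0$. The set
$D=(B-A)-U$ does not contain $0$. By Lemma~\ref{lem:difference}, applied
twice, it is connected and ortho-convex. By (R), it misses the boundary of a
quadrant with vertex $0$. By (C), it then misses either that quadrant or the
opposite one. After reflections in the coordinate axes, we may thus assume
that $D$ misses $Q=(-\infty,0]^2$. This means that
\begin{equation}\label{eq:free}
(A+U+Q)\cap B=\emptyset .
\end{equation}

The open sets $q+\inter Q$ with $q\in A+U$ cover $A$: for $a\in A$, take
$q=a+(\varepsilon,\varepsilon)$ with $\varepsilon>0$ small. Choose a minimal
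finite subcover, with vertices $q_i=(x_i,y_i)$, $1\le i\le m$, and let
$H=\bigcup_{i=1}^m(q_i+Q)$. Then $H$ is closed, $A\subset\inter H$, and
$B\cap H=\emptyset$ by~\eqref{eq:free}. By minimality, none of the $m$
quadrants contains another, so we can number them with $x_1<\dots<x_m$ and
$y_1>\dots>y_m$. The boundary of $H$ therefore arrives horizontally from the
left at $q_1$, runs through
\[
q_1,\ (x_1,y_2),\ q_2,\ \dots,\ (x_{m-1},y_m),\ q_m,
\]
and leaves $q_m$ vertically downwards. It is the required staircase line.
\end{proof}

Taking $A$ to be a point, or $B$ to be compact, gives the two separation
results of~\cite[Section~4]{AnLe}. Those statements also allow one set to be
empty, in which case a distant horizontal line will do.

\section{Representing Closed Ortho-Convex Sets by Staircase-Halfplanes}

We can now recover the theorem of~\cite[Section~5]{AnLe}, which refines a
representation due to Fink and Wood~\cite{FinkWood}. The intersection of the
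empty family is understood to be $\R^2$.

\begin{theorem}\label{thm:representation}
For a path-connected set $S\subset\R^2$, the following are equivalent:
\begin{itemize}
\item[(a)] $S$ is closed and ortho-convex;
\item[(b)] $S$ is an intersection of staircase-halfplanes.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The empty set is the intersection of two disjoint
halfplanes with horizontal boundaries, so let $S\neq\emptyset$. For each
$p\notin S$, Theorem~\ref{thm:separation} with $A=\{p\}$ and $B=S$ gives a
staircase-halfplane that contains $S$ and omits $p$. The intersection of all
these is $S$.

(b)$\Rightarrow$(a). A staircase-halfplane is closed, and each of its
horizontal and vertical sections is empty, a ray or a line. Closedness and
ortho-convexity both pass to intersections.
\end{proof}

\section{Concluding Remarks}

The proofs rest on the fact that two perpendicular rays with a common endpoint
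cut the plane, so that a connected set missing them stays on one side. Both
connectedness and planarity are needed in Theorem~\ref{thm:blaschke}. The
two-point sets $\{(0,0),(1,1/n)\}$ are ortho-convex, and their limit is not.
In $\R^3$, each of the arcs
\[
S_n=\{(t,|t|,t/n): -1\le t\le1\}
\]
meets every line parallel to an axis at most once, because any two coordinates
determine $t$. These arcs are therefore ortho-convex, yet their limit contains
$(\pm1,1,0)$ and omits $(0,1,0)$. The same arcs serve in every dimension
greater than two. Thus the Blaschke-type theorem does not carry over unchanged
to higher dimensions, which answers that part of the closing question
of~\cite{AnLe}.

\begin{thebibliography}{99}

\bibitem{AnLe} P.~T. An and N.~T. Le, Blaschke and separation theorems for
orthogonally convex sets, arXiv:2207.11973 (2022).

\bibitem{Dulliev} A.~M. Dulliev, Properties of connected ortho-convex sets in
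the plane, \emph{Math. Notes} 101 (2017), 443--459.

\bibitem{FinkWood} E.~Fink and D.~Wood, Generalized halfspaces in
restricted-orientation convexity, \emph{J. Geom.} 62 (1998), 99--120.

\bibitem{GuibasYao} L.~J. Guibas and F.~F. Yao, On translating a set of
rectangles, \emph{Proc. 12th ACM Symposium on Theory of Computing} (1980),
154--160.

\bibitem{He} X.~He, X.~Song, L.~Yuan and T.~Zamfirescu, Orthogonally connected
sets, arXiv:2502.14733 (2025).

\bibitem{Ottmann} T.~Ottmann, E.~Soisalon-Soininen and D.~Wood, On the
definition and computation of rectilinear convex hulls, \emph{Inform. Sci.} 33
(1984), 157--171.

\bibitem{RawlinsWood} G.~J.~E. Rawlins and D.~Wood, Restricted-oriented convex
sets, \emph{Inform. Sci.} 54 (1991), 263--281.

\bibitem{Schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski
Theory}, Cambridge University Press, 1993.

\bibitem{Toussaint} G.~T. Toussaint, Movable separability of sets, in
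\emph{Computational Geometry}, North-Holland, 1985, 335--375.

\bibitem{VinczeNagy} Cs.~Vincze and \'A.~Nagy, Generalized conic functions of
hv-convex planar sets: continuity properties and relations to X-rays,
arXiv:1303.4412 (2013).

\end{thebibliography}

\end{document}
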